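# Tight Bounds on Pure Dynamic Programming for Multi-Module Capacitated Lot-Sizing, and the Cost of a Second Echelon

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed number $n$ of modules and concave costs, known dynamic programs solve the $T$-period multi-module capacitated lot-sizing problem, without or with subcontracting (MCLS, MCLS-S), in $O(T^{2n+3})$ time. They solve the version with piecewise concave production costs and $m$ breakpoints (LS-PC-S) in $O(T^{2m+3})$ time, and the two-echelon version (2E-MCLS) in $O(T^{4n+4})$ time. *How far can these exponents be lowered?* We answer this exactly and unconditionally for pure dynamic programs, which combine cost values by minima and sums in an order that does not depend on the costs. With general concave costs, the optimal worst-case sizes for the four problems are $\Theta(T^{2n+2})$, $\Theta(T^{2n+3})$, $\Theta(T^{2m+3})$, and $\Theta(T^{2n+4})$. The last bound is attained by a new algorithm. For unrestricted algorithms, with polynomially bounded integer data and constant-time cost evaluation, we relate 2E-MCLS to $(\min,+)$-convolution. In particular, solving 2E-MCLS in $T^{n+O(1)}$ time for all $n$, as is possible with one echelon, would solve the single-output $(\min,+)$-convolution problem of length $N$ in $O(N^{6/5+\varepsilon})$ time for every $\varepsilon>0$.

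**Keywords:** multi-module capacitated lot-sizing; two-echelon lot-sizing; pure dynamic programming; lower bounds; $(\min,+)$-convolution.

## 1 Introduction

A manufacturer with several machines of different capacities must decide in each period which machines to run and how much stock to carry. Economies of scale make the costs concave. The standard exact method is dynamic programming (DP), which needs only the values of the cost functions and so applies to any tariff.

The paper cited below as [MM] gives polynomial DP algorithms for this problem and two generalizations when the number of machines is fixed. Each further machine multiplies its running times by $T^2$ with one echelon and by $T^4$ with two. We determine how much of this growth the method requires.

### 1.1 Problem Definitions

Each problem is a flow problem on a network with a root. A *plan* is a nonnegative flow $f$ that respects the capacities and has inflow minus outflow equal to the demand at every other node. The goal is to minimize $\sum_e c_e(f_e)$. Instances are assumed feasible.

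- **MCLS.** Node $t\in\{1,\dots,T\}$ has demand $d_t\ge0$. It receives $n$ production arcs from the root, with capacities $0<C_1\le\dots\le C_n$. An inventory arc with flow $s_t$ and cost $h_t$ leads to node $t+1$, or to the root if $t=T$.
- **MCLS-S.** Each node also receives an uncapacitated subcontracting arc from the root.
- **LS-PC-S.** Each node instead receives a single uncapacitated production arc, with breakpoints $0<b_1<\dots<b_m$.
- **2E-MCLS.** The $n$ production arcs enter node $(1,t)$, and the demand is at node $(2,t)$. An uncapacitated shipping arc with cost $p^2_t$ leads from $(1,t)$ to $(2,t)$. The echelons have inventory arcs with costs $h^1_t$ and $h^2_t$. Initial and final inventories are zero.

Costs are *admissible* if every $c_e$ is nondecreasing and concave with $c_e(0)=0$. On the production arcs of LS-PC-S, concavity is required only on each of $[0,b_1],\dots,[b_m,\infty)$. A setup cost is a jump at zero. Throughout, $n,m\ge1$ are fixed, and arithmetic operations and cost evaluations take constant time.

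### 1.2 Pure Dynamic Programs

**Definition 1 (Pure DP).** Fix a network with its demands, capacities, and breakpoints. A *pure DP* for it is an acyclic circuit that outputs the optimal cost for all admissible costs. Its inputs are real constants and cost values $c_e(v)$ at fixed arguments $v$. Each gate returns the minimum or the sum of two earlier values. The *size* is the number of gates.

The circuit may depend on the demands and capacities in any way. It need not proceed in time order or use regeneration intervals. The recursions of [MM] and of Koca et al. (2014) are pure, because their feasibility tests do not involve costs.

### 1.3 Contributions of This Paper

(i) The optimal worst-case size of a pure DP is $\Theta(T^{2n+2})$ for MCLS, $\Theta(T^{2n+3})$ for MCLS-S, and $\Theta(T^{2m+3})$ for LS-PC-S (Theorem 1). Within this model, two of the bounds in [MM] are therefore optimal, and the third can be improved by exactly one factor of $T$.

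(ii) We solve 2E-MCLS in $O(T^{2n+4})$ time instead of $O(T^{4n+4})$, and prove that no pure DP does better (Theorem 2).

(iii) For unrestricted algorithms and polynomially bounded integer data, we reduce 2E-MCLS to $O(T^5)$ $(\min,+)$-convolutions of length $O(T^n)$. Conversely, for $n\ge4$, 2E-MCLS encodes single-output convolution of length $T^{5n/6-O(1)}$ (Theorem 3).

| Problem | [MM] | Optimal pure DP | Other algorithms |
|---|---|---|---|
| MCLS | $O(T^{2n+3})$ | $\Theta(T^{2n+2})$ | $O(T^{n+2}\log T)$ (Remark 2) |
| MCLS-S | $O(T^{2n+3})$ | $\Theta(T^{2n+3})$ | $O(T^{n+2}\log T)$ (Remark 2) |
| LS-PC-S | $O(T^{2m+3})$ | $\Theta(T^{2m+3})$ | $T^{m+2+o(1)}$ (Papadopoulos 2026) |
| 2E-MCLS | $O(T^{4n+4})$ | $\Theta(T^{2n+4})$ | Theorem 3 |

*Table 1: Worst-case bounds for general concave costs.*

**Remark 1.** Our lower bounds use the full class of admissible costs, including nonlinear holding costs. We claim no such bounds for linear or fixed-charge costs.

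**Organization of the rest of the paper.** Section 2 reviews earlier work. Sections 3, 4, and 5 prove (i), (ii), and (iii), and Section 6 concludes. Three supporting proofs are in the appendices.

## 2 Literature Review

**Single-Echelon Problems.** For $n=1$, Florian and Klein (1971) solved MCLS in $O(T^4)$ time, and Atamtürk and Hochbaum (2001) solved MCLS-S in $O(T^5)$ time. Koca et al. (2014) solved LS-PC-S in $O(T^{2m+3})$ time and its capacitated version in $O(T^{2m+2})$ time. Ou (2017) obtained $O(T^{m+2}\log T)$ for piecewise linear costs. Papadopoulos (2026) reached the exponent $m+2$ for piecewise concave costs by Monge matrix searching. His algorithm chooses which entries to inspect by comparing costs, so it is not pure. Theorem 1 shows that this departure is necessary.

Our single-echelon upper bounds are routine. They use cumulative production grids, as do Kırca (1990) and Mehiri et al. (2026).

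**Two-Echelon Problems.** For $n=1$, van Hoesel et al. (2005) obtained $O(T^7)$ time, which Hwang et al. (2016) improved to $O(T^6)$. For $n\ge2$, the bound of [MM] is the best published one that we know.

**Lower Bounds for Pure DP.** This model is also called the tropical circuit model. See Jukna (2015) for a survey, and Korhonen (2021) and Kluk and Nederlof (2025) for graph problems. We use two classical ideas from Schnorr (1976) and Jerrum and Snir (1982): keep only the derivations of minimum weight, and exchange subderivations at a common gate. We adapt them to inputs constrained by concavity, using flow conservation to identify the gates. We know of no published pure DP lower bounds for the problems in Table 1.

**Unrestricted Algorithms.** Heeger and Hermelin (2024) proved W[1]-hardness for a scheduling problem close to MCLS, parameterized by the number of processing times. Cygan et al. (2019) studied $(\min,+)$-convolution and its decision versions. Alman and Vassilevska Williams (2026) gave a truly subquadratic algorithm for it, refuting the quadratic-time hypothesis. We therefore state Theorem 3 as a transfer of exponents, with no hardness hypothesis.

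## 3 Tight Bounds for MCLS, MCLS-S, and LS-PC-S

**Definition 2 (Basic Plan).** An arc is *free* if its flow is not zero, its capacity, or one of its breakpoints. A plan is *basic* if its free arcs contain no undirected cycle.

We use three standard facts. There are finitely many basic plans. They are integral when the data are integral. Some basic plan is optimal, since confining each arc to one interval of concavity leaves a concave minimization over a polyhedron whose vertices are basic.

**Definition 3 (Junction).** Fix a set $W$ of non-root nodes with zero demand. A basic plan with zero final inventory is *special* if one node $w\in W$ meets exactly three arcs with positive flow, and every other node of $W$ meets at most two. Its *junction* is $w$ together with the multiset of the three flows, with outgoing flows counted as negative.

**Lemma 1.** *For each of the four problems and every choice of $W$, a pure DP has at least as many sum gates as there are distinct junctions.*

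*Proof.* See Appendix A. □

### 3.1 Instances with many junctions

For LS-PC-S, read $m$ for $n$ and $b_i$ for $C_i$, and let "a full batch of module $i$" mean production of $b_i$ units.

Fix an integer $K\ge2$, and put $C_i=K^i$ and $Q=K^{n+1}$. We use two blocks of periods.

**Head.** The head has $K$ periods of demand $1$, followed by $nK$ periods of demand $0$. It can end with any stock $a\in\{0,\dots,Q-1\}$ as follows. Write $a=\sum_{i=0}^n a_iK^i$ in base $K$. Produce one unit in each of the first $a_0$ periods, and then one full batch of module 1. This leaves $a_0$ units after period $K$. Then produce $a_i$ full batches of each module $i$, in separate periods.

**Tail.** The tail has $nK$ periods of demand $0$, one period of demand $Q-K$, and $K$ periods of demand $1$. It can start with any stock $b\in\{1,\dots,Q\}$ and end empty. Write $Q-b=\sum_{i=0}^n a'_iK^i$ in base $K$. Produce $a'_i$ full batches of each module $i\ge1$ in separate zero-demand periods. Produce one unit in each of the last $a'_0$ periods.

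In both schedules, the only free production arcs carry single units. They enter periods with no incoming or outgoing stock.

The instance consists of a head, a *window* $W$ of $K$ zero-demand periods, and a tail. Choose $1\le a<b\le Q$ and $t\in W$. Use the head schedule for $a$ and the tail schedule for $b$, and supply $b-a$ units on one arc in period $t$.

The single-unit arcs lie on no cycle of free arcs, and at most one other free arc meets the root. The plan is therefore special, with junction $(t,\{a,\,b-a,\,-b\})$. Each junction comes from at most two triples $(t,a,b)$.

In MCLS-S and LS-PC-S, the uncapacitated arc can carry $b-a$ for every pair. In MCLS, module $n$ can carry it for at least $(Q-K^n)K^n$ pairs. The numbers of junctions are thus at least

$$\frac K2\binom Q2\ge\frac{K^{2n+3}}8\qquad\text{and}\qquad\frac K2(Q-K^n)K^n\ge\frac{K^{2n+2}}4,\tag{1}$$

respectively.

### 3.2 Matching recursion and complexity analysis

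Let $D_t=d_1+\dots+d_t$ and $\mathcal D=\{D_0,\dots,D_T\}$, where $D_0=0$. Define

$$\Gamma=\Big\{\sum_i\tau_iC_i:\ \tau\in\{-T,\dots,T\}^n\Big\},\qquad \mathcal X=\mathcal D+\Gamma .$$

Then $|\Gamma|=O(T^n)$ and $|\mathcal X|=O(T^{n+1})$.

In a basic plan, the cumulative supply $X_t$ lies in $\mathcal X$. To see this, let $k\le t$ be the last index with $s_k=0$, where $s_0=0$. If no supply arc in periods $k+1,\dots,t$ is free, then $X_t\in D_k+\Gamma$. Otherwise acyclicity gives a first $l>t$ with $s_l=0$, and no supply arc in periods $t+1,\dots,l$ is free. Then $X_t\in D_l+\Gamma$.

Let $P_t(x)$ be the least cost of supplying $x$ units in period $t$ with at most one free arc. It is a minimum of $O(1)$ sums of cost values. We give the value $\infty$ to impossible quantities, such as negative stock. These terms do not depend on the costs and are omitted from the circuit.

Set $F_0(0)=0$ and $F_0=\infty$ elsewhere. For $X\in\mathcal X$, compute

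$$F_t(X)=h_t(X-D_t)+\min_{X'\in\mathcal X}\{F_{t-1}(X')+P_t(X-X')\}.\tag{2}$$

This recursion generates only feasible plans and includes every basic plan. Hence $\min_XF_T(X)$ is the optimal cost.

**Theorem 1.** *For fixed $n$ and $m$, the minimum size of a pure DP, in the worst case over demands, capacities, and breakpoints, is $\Theta(T^{2n+2})$ for MCLS, $\Theta(T^{2n+3})$ for MCLS-S, and $\Theta(T^{2m+3})$ for LS-PC-S.*

*Proof.* The instance of Section 3.1 has $(2n+3)K+1$ periods, and zero-demand periods can be appended to it. The lower bounds follow from Lemma 1 and (1).

Recursion (2) has size $O(T|\mathcal X|^2)=O(T^{2n+3})$. In MCLS, a finite term requires $0\le X-X'\le nC_n$. Write $X'=D_k+\sum_i\tau_iC_i$. Given $X$, $k$, and $\tau_1,\dots,\tau_{n-1}$, at most $n+1$ values of $\tau_n$ qualify. This saves a factor of $T$. □

**Remark 2.** Papadopoulos (2026, Proposition 3.7) finds all row minima of an $r\times r$ matrix with entries $u_i+v_j+p(y_j-x_i)$ in $O(r\log r)$ time or better. Here $p$ is concave on an interval, and entries whose argument lies outside that interval are omitted. Since $P_t$ is a minimum of $O(1)$ such functions, his method evaluates (2) in $O(T^{n+2}\log T)$ time.

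## 4 New Exact Algorithm and Tight Bound for 2E-MCLS

Let $X_t$ and $Y_t$ denote cumulative production and cumulative shipments. The two stocks are then $X_t-Y_t$ and $Y_t-D_t$. The following properties are close to the subplan structure in van Hoesel et al. (2005) and [MM].

**Proposition 1.** *Every basic plan of 2E-MCLS satisfies the following.*

*(a) $X_t\in\mathcal X$ for all $t$.*

*(b) If a shipment occurs in period $u$, then $Y_u=X_u$ or $Y_u\in\mathcal D$.*

*(c) If nothing is shipped in periods $u+1,\dots,t-1$, then at most one production arc in periods $u+1,\dots,t$ is free.*

*Proof.* See Appendix B. □

### 4.1 Computing the optimal cost

We advance one period at a time while $Y_t\in\mathcal D$. Otherwise the last shipment emptied the first echelon, and we jump over the periods without shipments.

**Accumulating stock.** Let $\mathcal Z=\mathcal X-\mathcal X$, so that $|\mathcal Z|=O(T^{n+2})$. The value $G_{u,t}(z)$ records the first-echelon cost of accumulating $z\in\mathcal Z$ units in periods $u+1,\dots,t$, starting empty. Set $G_{u,u+1}(z)=P_{u+1}(z)$, and for $t>u+1$ let

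$$G_{u,t}(z)=\min_{\substack{z'\in\mathcal Z:\\ z'\in\Gamma\text{ or }z-z'\in\Gamma}}\{G_{u,t-1}(z')+h^1_{t-1}(z')+P_t(z-z')\}.\tag{3}$$

Meanwhile the second echelon pays $H_{u,t}(Y)=\sum_{r=u+1}^{t-1}h^2_r(Y-D_r)$.

**Producing and shipping.** The value $E_t(X,Y)$ refers to the moment just before shipping in period $t$, and is defined for $X,Y\in\mathcal X$. The value $F_t(X,Y)$ refers to the end of period $t$, and is defined for $X\in\mathcal X$ and $Y\in\mathcal D\cup\{X\}$. Set $F_0(0,0)=0$ and $F_0=\infty$ elsewhere, and compute

$$E_t(X,Y)=\min\begin{cases}\min_{X'\in\mathcal X}\{F_{t-1}(X',Y)+P_t(X-X')\}&\text{(only if }Y\in\mathcal D),\\[2pt]\min_{0\le u<t}\{F_u(Y,Y)+H_{u,t}(Y)+G_{u,t}(X-Y)\},\end{cases}\tag{4}$$

$$F_t(X,Y)=h^1_t(X-Y)+h^2_t(Y-D_t)+\min_{Y'\in\mathcal X}\{E_t(X,Y')+p^2_t(Y-Y')\}.\tag{5}$$

Here $h^1_T(0)=h^2_T(0)=0$. The algorithm returns $F_T(D_T,D_T)$.

### 4.2 Instances with many junctions

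Keep $K$, $Q$, and the capacities of Section 3.1. The horizon has the following parts, in order:

1. a head;
2. a buffer of $(n+2)K$ zero-demand periods;
3. a window of $K$ zero-demand periods, whose first-echelon nodes form $W$;
4. one period of demand $Q$, followed by $K$ periods of demand $1/K$;
5. a tail.

Scaling all quantities by $K$ makes the data integral.

Choose $1\le a<b\le Q$, an integer $0\le j<K$, and a window period $t$. Use the head schedule for $a$ and the tail schedule for $b$, shipping their production immediately.

In the buffer, accumulate $z=Q+1+b-a\le2Q$ units in the first echelon. This takes at most $2K$ full batches of module $n$, fewer than $K$ of each other module, and at most one partial batch.

In period $t$, ship $y=Q-a+j/K$ units. The second echelon now holds $Q+j/K$, which is used up exactly by the large demand and the first $j$ small demands. In the period after it empties, ship the remaining $z-y=b+1-j/K$ units. This leaves $b$ units for the tail.

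To check that the plan is basic, consider its free arcs. The production and shipping arcs of the head and tail lie on pendant paths, so we may delete them. The root then has degree at most one. The two remaining shipping arcs lead to different second-echelon inventory paths, because that echelon empties between them. Hence there is no cycle.

The plan is special, with flows $\{z,\,-y,\,-(z-y)\}$ at node $(1,t)$. The ordered pair $(y,z-y)$ determines $j$, $a$, and $b$. The number of junctions is therefore at least

$$\frac{K^2}2\binom Q2\ge\frac{K^{2n+4}}8.\tag{6}$$

### 4.3 Optimal solution and complexity analysis

**Theorem 2.** *For fixed $n$, recursions (3)–(5) solve 2E-MCLS with concave costs in $O(T^{2n+4})$ time. The minimum size of a pure DP for 2E-MCLS is $\Theta(T^{2n+4})$ in the worst case.*

*Proof.* Every finite entry of $E$ or $F$ is the cost of a feasible partial plan.

Conversely, the feasible region is a polytope, so some basic plan is optimal even without monotone costs. Fix such a plan, and call $t$ *marked* if $Y_t\in\mathcal D\cup\{X_t\}$. Periods $0$ and $T$ are marked. We show by induction that, for marked $t$, the entry $F_t(X_t,Y_t)$ is at most the plan's cost through period $t$.

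If $Y_{t-1}\in\mathcal D$, then $t-1$ is marked, and we apply the first line of (4) followed by (5).

Otherwise, let $u<t$ be the last shipping period before $t$. Proposition 1(b) gives $Y_{t-1}=Y_u=X_u$, so $u$ is marked. The stocks $z_r=X_r-X_u$ lie in $\mathcal Z$ by (a). If a period $r\in\{u+1,\dots,t\}$ has a free production arc, then $z_{r-1}\in\Gamma$ by (c). If it has none, then $z_r-z_{r-1}\in\Gamma$. Thus (3) includes this stock sequence, and we apply the second line of (4) followed by (5).

Recursion (3) has $O(T^2|\mathcal Z||\Gamma|)$ terms. Each line of (4), and recursion (5), has $O(T^2|\mathcal X|^2)$ terms. All these counts are $O(T^{2n+4})$. The table positions of the differences $X-Y$ and $z-z'$ are found once, by sorting, in $O(T^{2n+2}\log T)$ time.

The algorithm is a pure DP. The instance of Section 4.2 has $O(K)$ periods, so Lemma 1 and (6) give the matching lower bound. □

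**Remark 3.** For $n=1$, the exponents for MCLS, MCLS-S, and 2E-MCLS are $4$, $5$, and $6$. These are the exponents of Florian and Klein (1971), Atamtürk and Hochbaum (2001), and Hwang et al. (2016).

## 5 Unrestricted Algorithms for 2E-MCLS

Matrix searching speeds up (2) because $P_t$ has few concave pieces. The function $G_{u,t}$ in (4) need not have this form. We now show that it can encode a general convolution.

In this section, all numbers are integers bounded by a polynomial, of any fixed degree, in $T$ or $N$. For lot-sizing, this applies to the demands, the capacities, and the cost values at integers up to $D_T$. The *$(\min,+)$-convolution* of sequences $a^1,a^2$ of length $N$ lists $\min_{i+j=l}(a^1_i+a^2_j)$ for every $l$. Given a third sequence $a^3$, the *single-output* problem asks for

$$\min_{0\le i,j<N}\big(a^1_i+a^2_j+a^3_{i+j}\big).\tag{7}$$

Fix $g\ge1$. For $\xi\in\mathbb Z^{3g}$, let $\sigma(\xi)\in\mathbb Z^g$ list the sums $\xi_{3j-2}+\xi_{3j-1}+\xi_{3j}$.

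**Proposition 2.** *Let $n\ge3g+1$, $B\ge2$, $U\ge1$, and $\Xi=\{-B,\dots,B\}^{3g}$. For any tables $A_1,A_2,A_3:\Xi\to\{0,\dots,U\}$, there is a 2E-MCLS instance with admissible costs and $T=\Theta(B)$ whose optimal cost equals*

$$\min\{A_1(\xi)+A_2(\xi')+A_3(\xi+\xi'):\ \xi,\xi',\xi+\xi'\in\Xi,\ \sigma(\xi)=\sigma(\xi')\},\tag{8}$$

*up to a known positive factor and a known additive constant. Its numbers are integers polynomially bounded in $B$ and $U$. It is built in $O(B)$ time, and each cost evaluation takes $O(1)$ operations and table lookups.*

*Proof.* See Appendix C. □

**Theorem 3.** *Fix $n$, and assume polynomially bounded integer data and constant-time cost evaluation.*

*(a) If $(\min,+)$-convolution takes $O(N^\mu)$ time, then 2E-MCLS can be solved in $O(T^{\mu n+5})$ time.*

*(b) If $n\ge3g+1$ and 2E-MCLS can be solved in $O(T^\gamma)$ time, then (7) can be computed in $O(N+N^{2\gamma/(5g)})$ time.*

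*Proof.* (a) Compute the first line of (4) as stated. Substitute the second line into (5) without tabulating it, and let $Y$ be the new cumulative shipment. If $Y=X$, the shipping cost depends only on $X-Y'$. If $Y\in\mathcal D$ is fixed, it depends only on $Y'$. In both cases we must evaluate $\min_{Y'}\{\phi(Y')+\psi(X-Y')\}$ for all $X$, for known functions $\phi$ and $\psi$. The first line of (4) and each of the two cases in (3) have the same form.

Fix the elements of $\mathcal D$ in the representations of the states. Each minimization then becomes a convolution of $n$-dimensional arrays of side $O(T)$. Reading the indices as digits in a large enough base $O(T)$ turns it into a convolution of length $O(T^n)$. We represent $\infty$ by a large integer, and give that value to all flows above $D_T$.

Each convolution is specified by at most two periods and three elements of $\mathcal D$, so there are $O(T^5)$ of them. The remaining work is $O(T^{n+5})$.

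(b) Shift the entries into $\{0,\dots,U_0\}$. Put $U=3U_0+1$, $q=\lceil N^{1/(5g)}\rceil$, and $B=4q^2$.

Call $\xi$ a *code* if all entries of $\sigma(\xi)$, and all $2g$ coordinates $\xi_{3j-2}$ and $\xi_{3j}$, lie in $\{0,\dots,q^2-1\}$. Codes and their pairwise sums lie in $\Xi$. Let $\nu$ be the linear form that reads those $2g$ coordinates as base-$q^2$ digits. Splitting each entry of $\sigma$ into two base-$q$ digits gives a bijection $\sigma\mapsto(I,J)$ onto $\{0,\dots,q^g-1\}^2$.

For a code $\xi$, with $(I,J)$ obtained from $\sigma(\xi)$, set

$$A_1(\xi)=a^1_{Iq^{4g}+\nu(\xi)},\qquad A_2(\xi)=a^2_{Jq^{4g}+\nu(\xi)}.$$

For $\zeta\in\Xi$, with $(I,J)$ obtained from $\sigma(\zeta)/2$, set $A_3(\zeta)=a^3_{(I+J)q^{4g}+\nu(\zeta)}$. Every entry that these rules leave undefined is $U$.

Each pair $0\le i,j<N$ comes from one pair of codes with equal $\sigma$, and that pair has value $a^1_i+a^2_j+a^3_{i+j}<U$. Every other pair in (8) has value at least $U$. Hence (8) equals (7), and Proposition 2 applies with $T=\Theta(N^{2/(5g)})$. □

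**Remark 4.** Alman and Vassilevska Williams (2026) give $\mu<2$. By (a), the exponent $2n+4$ can therefore be beaten on such data for large $n$. (A randomized subroutine costs an extra factor $O(\log T)$ for repetition.) By (b), running time $O(T^{n+c})$ for all $n$, with $c$ absolute, would compute (7) in $O(N^{6/5+\varepsilon})$ time for every $\varepsilon>0$. We know of no algorithm for (7) with an exponent near $6/5$.

## 6 Conclusion

For general concave costs, we determined the optimal order of pure DP for all four problems of [MM]. Its bounds for MCLS-S and LS-PC-S are optimal in this model. Its bounds for MCLS and 2E-MCLS can be lowered by factors of $T$ and $T^{2n}$, and no further.

Outside this model, matrix searching roughly halves the single-echelon exponents. Doing the same with two echelons would require a major advance on $(\min,+)$-convolution. Our two reductions use convolution lengths $T^{5n/6-O(1)}$ and $T^n$, and we leave this gap open.

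## References

[MM] Anonymous. Multi-module capacitated lot-sizing problem, and its generalizations with two-echelons and piecewise concave production costs. Optimization Online, manuscript 2019/07/7294.

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

Atamtürk A, Hochbaum DS (2001) Capacity acquisition, subcontracting, and lot sizing. *Management Science* 47(8):1081–1100.

Cygan M, Mucha M, Węgrzycki K, Włodarczyk M (2019) On problems equivalent to (min,+)-convolution. *ACM Transactions on Algorithms* 15(1).

Florian M, Klein M (1971) Deterministic production planning with concave costs and capacity constraints. *Management Science* 18(1):12–20.

Heeger K, Hermelin D (2024) Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740.

Hwang HC, Ahn HS, Kaminsky P (2016) Algorithms for the two-stage production-capacitated lot-sizing problem. *Journal of Global Optimization* 65(4):777–799.

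Jerrum M, Snir M (1982) Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29(3):874–897.

Jukna S (2015) Lower bounds for tropical circuits and dynamic programs. *Theory of Computing Systems* 57. arXiv:1406.3065.

Kırca Ö (1990) An efficient algorithm for the capacitated single item dynamic lot size problem. *European Journal of Operational Research* 45(1):15–24.

Kluk K, Nederlof J (2025) Lower bounds on pure dynamic programming for connectivity problems on graphs of bounded path-width. arXiv:2512.23121.

Koca E, Yaman H, Aktürk MS (2014) Lot sizing with piecewise concave production costs. *INFORMS Journal on Computing* 26(4):767–779.

Korhonen T (2021) Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901.

Mehiri EM, Absi N, Suzanne E (2026) Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

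Ou J (2017) Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *European Journal of Operational Research* 256(3):777–784.

Papadopoulos K (2026) Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

Schnorr CP (1976) A lower bound on the number of additions in monotone computations. *Theoretical Computer Science* 2(3):305–315.

van Hoesel S, Romeijn HE, Romero Morales D, Wagelmans APM (2005) Integrated lot sizing in serial supply chains with production capacities. *Management Science* 51(11):1706–1719.

## Appendices

## A Proof of Lemma 1

A *derivation* of a gate is a tree obtained by unfolding the circuit below it, keeping one argument of each minimum and both arguments of each sum. An input is its own derivation. Write $\theta(c)$ for the sum of the leaves of a derivation $\theta$ under costs $c$. Each gate computes the minimum of $\theta(c)$ over its finitely many derivations. Hence every derivation of the output satisfies

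$$\theta(c)\ge\mathrm{OPT}(c)\quad\text{for all admissible }c.\tag{9}$$

Let $\lambda$ be the linear cost that charges $t$ per unit supplied in period $t$, and $1$ per unit on every other arc. By flow balance, a single-echelon plan costs $\sum_t td_t+(T+1)s_T$, and every two-echelon plan costs $\sum_t(t+1)d_t$. So every special plan is optimal for $\lambda$. Call a derivation of the output *tight* if $\theta(\lambda)=\mathrm{OPT}(\lambda)$.

For $w\in W$, let $\partial_w\theta$ be the sum of $v$ over the leaves $c_e(v)$ with $e$ entering $w$, minus the corresponding sum for arcs leaving $w$.

**Step 1: $\partial_w$ is determined by the gate.** Add $\varepsilon$ to the unit costs of the arcs entering $w$, and subtract $\varepsilon$ on the arcs leaving $w$. For small $\varepsilon$ of either sign, the costs remain admissible. No plan changes its cost, since $w$ has zero demand. The value of $\theta$ changes by $\varepsilon\,\partial_w\theta$. By (9), every tight derivation has $\partial_w\theta=0$.

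In a tight derivation, each subderivation has the least $\lambda$-value among the derivations of its gate. Otherwise a replacement would violate (9). So two subderivations of the same gate, each taken from a tight derivation, can be exchanged without losing tightness. They must therefore have the same value of $\partial_w$.

**Step 2: every special plan appears.** Let $f$ be special. We find a tight derivation whose leaves $c_e(v)$ with $v>0$ are exactly the values $c_e(f_e)$ with $f_e>0$, each occurring once.

Put $\rho_e(v)=|v-f_e|-f_e$ if $e$ is not free in $f$, and $\rho_e=0$ otherwise. Each $\rho_e$ is linear on every interval where concavity is required. Since the free arcs form a forest, $f$ is the only plan minimizing $\sum_e\rho_e$. Define

$$c^*_e(v)=\lambda_ev+\delta\Big(\rho_e(v)+\eta\,\frac v{1+v}\Big).$$

For small $\eta>0$ and every $0<\delta<1$, these costs are admissible and $f$ is the only optimal basic plan. Their slopes are at least $1-\delta$, and their second derivatives are negative on each piece. There are finitely many derivations, so for small $\delta$ a derivation $\theta$ that attains the output under $c^*$ is tight.

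Fix an arc $e$ and an argument $v>0$. Take a smooth, compactly supported function that equals $1$ at $v$ and vanishes at $0$ and at all other arguments of $c_e$ occurring in the circuit or in a basic plan. Add $\varepsilon$ times this function to $c^*_e$. For small $\varepsilon$ of either sign, the costs remain admissible and $f$ remains optimal.

The optimum changes by $\varepsilon$ if $f_e=v$, and by zero otherwise. The value of $\theta$ changes by $\varepsilon$ times the multiplicity of the leaf $c_e(v)$. By (9), this multiplicity is one in the first case and zero in the second.

**Step 3: a gate determines a junction.** Let $w$ be the junction node of $f$. In $\theta$, take a deepest vertex whose subtree contains at least two of the three leaves for the positive flows at $w$. It is a sum gate, and each of its two subderivations $\theta_1,\theta_2$ contains exactly one of those leaves. The three signed flows are nonzero and sum to zero, so

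$$\partial_w\theta_1\ne0,\qquad\partial_w\theta_2\ne0,\qquad\partial_w\theta_1+\partial_w\theta_2\ne0 .$$

At any other node of $W$, the plan has either no positive flow or two opposite signed flows. The three conditions cannot all hold there.

By Step 1, the gate determines $\partial_{w'}\theta_1$ and $\partial_{w'}\theta_2$ for every $w'\in W$. It thus determines $w$ and two of the signed flows at $w$, and hence the third. Different junctions therefore give different gates. □

## B Proof of Proposition 1

(c) Suppose there are two free production arcs in periods $t_1\le t_2$ of this range. Nothing is shipped in periods $t_1,\dots,t_2-1$, so the first-echelon inventory arcs between them are positive. With the root, these arcs form a cycle of free arcs.

(b) Suppose $Y_u<X_u$. Then there is a next shipping period $v$, and the first-echelon stock is positive in periods $u,\dots,v-1$. By acyclicity, the second-echelon stock vanishes in one of these periods, say $r$. Hence $Y_u=Y_r=D_r$.

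(a) If no production arc is free up to period $t$, then $X_t\in D_0+\Gamma$. If none is free after period $t$, then $X_t\in D_T+\Gamma$. Otherwise let $t_1\le t<t_2$ be consecutive periods with free production arcs, and put $S=\{X_r:t_1\le r<t_2\}$. Elements of $S$ differ by elements of $\Gamma$, so it suffices to show that $S$ meets $\mathcal D$.

Suppose it does not. Add $\varepsilon$ to every $X_r$ and every $Y_r$ whose value lies in $S$. The sequence $X_r$ is nondecreasing and increases strictly at $t_1$ and $t_2$. So production changes only in these two periods, where the free arcs absorb the change.

Every other flow has the form $Y_r-Y_{r-1}$, $X_r-Y_r$, or $Y_r-D_r$, and it stays zero if it was zero. The end values $0$ and $D_T$ do not move. The change is thus a nonzero circulation on the free arcs, which contradicts acyclicity. □

## C Proof of Proposition 2

**A quadratic form.** Put $k=3g$ and $\beta=4kB^2$. Let $\Delta_1,\dots,\Delta_k$ be the powers $1,\beta,\dots,\beta^{k-1}$, ordered so that the numbers $\Delta_{3j-2}$ are the $g$ largest. With $R_i(\xi)=\xi_i+\dots+\xi_k$, define

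$$\Phi(\xi)=\sum_{i=1}^k\Delta_iR_i(\xi)^2-\sum_{j=1}^g\big(\Delta_{3j-1}\xi_{3j-2}^2+\Delta_{3j}\xi_{3j}^2\big).$$

For integer vectors with entries of absolute value at most $2B$,

$$\Phi(\xi)=0\ \text{ if }\sigma(\xi)=0,\qquad\Phi(\xi)\ge1\ \text{ otherwise.}\tag{10}$$

In the first case, $R_{3j-2}=0$, $R_{3j-1}=-\xi_{3j-2}$, and $R_{3j}=\xi_{3j}$. In the second case, some $R_{3j-2}$ is nonzero. The first sum is then at least $\beta^{2g}$, and the second is at most $8gB^2\beta^{2g-1}<\beta^{2g}$.

**Capacities and demands.** Put $\ell_0=0$ and $\ell_i=\Delta_1+\dots+\Delta_i$, so that $\ell\cdot\tau=\sum_i\Delta_iR_i(\tau)$ for $\tau\in\mathbb Z^k$. If $\ell\cdot\tau=0$ and all $|\tau_i|\le3B$, then $\tau=0$, because all $|R_i(\tau)|<\beta$. Likewise, a vector $\tau\in\{0,\dots,2B\}^k$ can be read from the base-$\beta$ digits of $\ell\cdot\tau$.

Let $L=2B$, $Z=3B\sum_i\ell_i$, and $M=2Z+1$. We use modules $0,\dots,k$ with capacities $C_i=M+\ell_i$. Any further modules have capacity $C_k$ and will be forbidden.

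A *run* of a module is a block of consecutive periods reserved for it. A *stage* consists of runs followed by one closing period. It has a *quota*, and its only demand is $M$ times the quota, in the closing period. The horizon has $2k+1$ stages:

- For $i=1,\dots,k$, an *early* stage has a run of module $0$ and then a run of module $i$. Its quota is $L$.
- The *central* stage has runs of modules $0,1,\dots,k$, in this order. Its quota is $kL$.
- For $i=1,\dots,k$, a *late* stage has a run of module $i$ and then a run of module $0$. Its quota is $L$.

Every run has $L$ periods, except that the central run of module $0$ has $kL$. The last closing period has an additional demand of $Z$.

**Forcing regular plans.** Call a plan *regular* if:

1. each module produces only in its own runs, and only in full batches;
2. nothing is shipped during the central runs, and the first echelon ends every other period empty;
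3. the number of batches in each stage equals its quota.

Let $\Pi_1$ be the sum of all flows that conditions 1 and 2 require to vanish, plus $\min\{x,C_i-x\}$ for each permitted production flow $x$. It is separable and concave. On integral plans it is a nonnegative integer, and it vanishes exactly when conditions 1 and 2 hold.

Let $\Pi_2$ be the sum, over closing periods, of the batches so far minus the quotas so far. Counting a flow $x$ on module $i$ as $x/C_i$ batches makes $\Pi_2$ affine. Under condition 1, the parts $\ell_i$ of all batches total at most $2Z<M$. Meeting demand then forces each summand of $\Pi_2$ to be a nonnegative integer. So $\Pi_2$ vanishes exactly when condition 3 holds.

We add $\Lambda_1\Pi_1+\Lambda_2\Pi_2$ to the costs defined below. Choose $\Lambda_2$ larger than the range of those costs over all plans, and then $\Lambda_1$ larger than the range of everything else. Every optimal integral plan is then regular.

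In a regular plan, let $\tau,\bar\tau,\tau'\in\{0,\dots,L\}^k$ count the batches of modules $1,\dots,k$ in the early, central, and late stages. Zero final inventory means $\ell\cdot(\tau+\bar\tau+\tau')=Z$, that is, $\tau+\bar\tau+\tau'=3B\mathbf 1$. Every such triple is feasible. Writing

$$\tau=B\mathbf 1+\xi,\qquad\tau'=B\mathbf 1+\xi',\qquad\bar\tau=B\mathbf 1-(\xi+\xi'),$$

the possible counts correspond exactly to the pairs with $\xi,\xi',\xi+\xi'\in\Xi$.

**Charging convex functions of a count.** Let $\phi$ be convex, and give the $r$th period of a run the linear cost $\phi(r)-\phi(r-1)$ per batch. All other costs of a regular plan will depend only on the counts. It is therefore optimal to use the earliest periods of the run, which costs $\phi(\text{count})-\phi(0)$. From now on we ignore additive constants.

**The central stage.** Let $\omega=4UC_k$. After the run of module $i$, the first echelon holds $S_i=\sum_{l=0}^iC_l\bar\tau_l$, where $\bar\tau_0=kL-\sum_{l\ge1}\bar\tau_l$. In that period, charge the concave holding cost $-\omega(1/C_i-1/C_{i+1})S_i^2$, with $1/C_{k+1}$ read as $0$. Comparing coefficients gives

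$$\sum_{i=0}^k\Big(\frac1{C_i}-\frac1{C_{i+1}}\Big)S_i^2=\sum_{i,l=0}^kC_{\min(i,l)}\bar\tau_i\bar\tau_l=M(kL)^2+\sum_{i=1}^k\Delta_iR_i(\bar\tau)^2 .$$

Also charge the convex functions $\omega\Delta_{3j-1}\bar\tau_{3j-2}^2$ and $\omega\Delta_{3j}\bar\tau_{3j}^2$. The total is $-\omega\Phi(\bar\tau)$. Further linear charges turn it into $-\omega\Phi(\bar\tau-B\mathbf 1)=-\omega\Phi(\xi+\xi')$.

The stock $S_k=kLM+\ell\cdot\bar\tau$ determines $\xi+\xi'$. Add $A_3(\xi+\xi')$ to the holding cost of $S_k$, and add zero at integers not of this form. The second differences of this holding cost are at most $2U-2\omega/C_k<0$, so it remains concave on the integers.

**The early and late stages.** Let $\psi$ be the concave piecewise linear function

$$\psi(rM+x)=-rx-M\binom r2\qquad(r\in\mathbb Z_{\ge0},\ 0\le x\le M).$$

Let $\kappa>0$ be a constant chosen below.

Suppose early stage $i$ starts with second-echelon stock $x$. After its first run the stock is $s=(L-\tau_i)M+x$. There, charge the holding cost $2\kappa\ell_i(\psi(s)+Ls)$. This equals $2\kappa\ell_i\tau_ix$ plus a concave function of $\tau_i$. A convex charge cancels that function and adds $\kappa\ell_i^2\tau_i^2$. The stage then costs $\kappa\big((x+\ell_i\tau_i)^2-x^2\big)$.

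Suppose late stage $i$ starts with stock $x$, and put $x'=x+\ell_i\tau'_i$. After its first run the stock is $s=\tau'_iM+x'$. There, charge $2\kappa\ell_i\psi(s)$. This equals $-2\kappa\ell_i\tau'_ix'$ plus a concave function of $\tau'_i$. Again cancel that function and add $\kappa\ell_i^2(\tau_i')^2$. The stage then costs $\kappa\big(x^2-(x')^2\big)$.

These costs telescope to $\kappa x_1^2+\kappa x_2^2$. Here $x_1=\ell\cdot\tau$ and $x_2=Z-\ell\cdot\tau'$ are the second-echelon stocks just before and just after the central stage. They determine $\xi$ and $\xi'$. Define

$$V_1(x_1)=2\omega\Phi(\xi)+A_1(\xi),\qquad V_2(x_2)=2\omega\Phi(\xi')+A_2(\xi'),$$

with value zero at all other integers. Charge the holding costs $V_1(x_1)-\kappa x_1^2$ and $V_2(x_2)-\kappa x_2^2$ on these two stocks. They are concave on the integers once $\kappa$ is at least twice an upper bound on $|V_1|$ and $|V_2|$.

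**Total cost.** By the parallelogram law, $2\Phi(\xi)+2\Phi(\xi')-\Phi(\xi+\xi')=\Phi(\xi-\xi')$. The least cost of a regular plan with given counts is therefore a constant plus

$$\omega\,\Phi(\xi-\xi')+A_1(\xi)+A_2(\xi')+A_3(\xi+\xi').$$

By (10) and $\omega>3U$, the minimum of this expression is (8). The constant is found by evaluating the cheapest plan with $\xi=\xi'=0$.

**Admissibility.** Multiply all costs by $\prod_{i=0}^kC_i$ to clear denominators. Subtract their values at zero, and interpolate linearly between integers. Add a multiple of the linear cost $\lambda$ from Appendix A, large enough to make every cost increasing up to $D_T$. This shifts the cost of every plan equally. Extend the costs as constants beyond $D_T$.

All multipliers can be chosen polynomial in $B$ and $U$. Each cost value needs only $O(1)$ arithmetic operations, digit extractions, and table lookups. □
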